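# Preference Learning without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many noisy comparisons are needed to estimate all but $m$ of the pairwise preference probabilities among $n$ elements to accuracy $\epsilon$, assuming only Strong Stochastic Transitivity (SST). Estimating every probability was known to need $\Omega(n^2)$ comparisons under SST, and only $\tilde{\mathcal O}(n/\epsilon^3)$ if the Stochastic Triangle Inequality is added. We show that the triangle inequality matters only for the $n$ worst pairs. Without it, $\tilde{\mathcal O}(n/\epsilon^3)$ adaptive comparisons estimate all the others. We find the whole tradeoff, which has five regimes, and its non-adaptive counterpart.

Given only a budget $Q$, one polynomial-time algorithm is minimax optimal up to logarithms in every symmetric norm. For $n\le Q\le n^2$, the optimal normalized $\ell_p$ error is $\tilde\Theta(\sqrt{n/Q}+Q^{-1/p})$ with adaptivity and $\tilde\Theta((n/Q)^{\min(1/2,1/p)})$ without. In particular, the budget of one round-robin tournament, spent on a schedule drawn in advance, yields the optimal mean squared error $\tilde{\mathcal O}(1/n)$ in polynomial time.

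## 1. Introduction

### 1.1. Background and motivation

A ranking tells us who is better. Forecasting a match or simulating a user also requires the probability that one element is preferred to another. The standard nonparametric model for these probabilities is SST, under which a stronger element does at least as well against every opponent.

Existing results give two very different pictures of this model. Shah et al. (2016) showed that a small average error is statistically about as cheap as in parametric models, although no efficient estimator is known to attain their rate. Falahatgar et al. (2018) asked for every probability to be accurate. That requires quadratically many comparisons, even adaptively, and they obtained a near-linear algorithm by also assuming a triangle inequality.

Neither result says how the errors of a good learner are distributed. A near-linear algorithm might have to miss a constant fraction of the pairs, or only a handful. We answer this question at every budget and accuracy, with efficient algorithms.

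### 1.2. Notation and problem formulation

The elements are $[n]=\{1,\dots,n\}$, with $n\ge2$. Each comparison of $x$ and $y$ independently returns $x$ with probability $\frac12+\tilde p_{x,y}$. Here $\tilde p_{y,x}=-\tilde p_{x,y}$ and $\tilde p_{x,x}=0$.

A model satisfies *Weak Stochastic Transitivity (WST)* if there is a linear order $\succ$, unknown to the learner, such that $x\succ y$ implies $\tilde p_{x,y}\ge0$. Three further conditions concern triples $x\succ y\succ z$:

- *Medium Stochastic Transitivity (MST):* $\tilde p_{x,z}\ge\min(\tilde p_{x,y},\tilde p_{y,z})$.
- *Strong Stochastic Transitivity (SST):* $\tilde p_{x,z}\ge\max(\tilde p_{x,y},\tilde p_{y,z})$.
- *Stochastic Triangle Inequality (STI):* $\tilde p_{x,z}\le\tilde p_{x,y}+\tilde p_{y,z}$.

We view $\tilde p$ as a matrix. SST is equivalent to its rows being ordered:
$$x\succ x'\quad\Longrightarrow\quad\tilde p_{x,y}\ge\tilde p_{x',y}\ \text{ for all }y.\tag{1}$$

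A pair is *$\epsilon$-wrong* if its estimate is off by more than $\epsilon$. For $0<\epsilon<1/2$ and $1\le m\le n^2$, an algorithm *$(\epsilon,m)$-learns* a class if, for every model in the class, with probability at least $3/4$ fewer than $m$ pairs are $\epsilon$-wrong. The case $m=1$ is the problem of Falahatgar et al. (2018). Our algorithms estimate all ordered pairs and report those with $x<y$.

An algorithm is *non-adaptive* if it chooses its list of comparisons, possibly at random and with repeats, before seeing any outcome. Polynomial time means polynomial in $n$ and the number of comparisons. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log n$, and $\log$ is base 2.

### 1.3. Related work

Falahatgar et al. (2018, Theorems 9, 11 and 12) showed that under SST+STI, all probabilities can be estimated to accuracy $\epsilon$ with $\mathcal O(n\min(n,1/\epsilon)\log n/\epsilon^2)$ comparisons, and that this is optimal. Their algorithm ranks the elements first. Under SST alone, ranking already takes $\Omega(n^2)$ comparisons (Falahatgar et al., 2017), and hence so does learning.

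Most work on estimating SST matrices uses the round-robin schedule or uniformly random pairs. For one round robin, the minimax mean squared error is $\tilde\Theta(1/n)$, while under MST it does not tend to zero (Shah et al., 2016). Ignoring logarithms, efficient estimators have reached $n^{-1/4}$ (Chatterjee, 2015), $n^{-1/2}$ (Shah et al., 2016), $n^{-3/4}$ (Mao et al., 2020), and $n^{-5/6}$ (Pilliat et al., 2024, following Liu & Moitra, 2020). To our knowledge the last rate is the best known. Graf et al. (2024) efficiently recover a single level set at the optimal rate for uniform sampling. Pananjady et al. (2020) study fixed comparison graphs.

Other adaptive work mainly seeks a winner or an order; see Bengs et al. (2021). Saad et al. (2023) rank rows satisfying (1) by trading the number of sampled columns against the number of repetitions. Our non-adaptive schedule uses their multiscale idea. For noiseless binary matrices, related problems are bipartite sorting (Goswami & Jacob, 2024) and learning half graphs (Mande et al., 2025). The former also uses random probes to find entries that split a group.

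We use three further known ideas: the inference of an entry from its neighbors in APPROX-PROB (Falahatgar et al., 2018), Assouad's method for lower bounds (see Tsybakov, 2009), and the combination of estimates across scales (Lepski, 1991).

## 2. New results and Outline

Write $K=1/\epsilon$, and define
$$F(\epsilon,m)=\min\Big\{n^2,\ n+\frac{Kn^2}{m}+\min\Big(Kn,\frac{K^2n^2}{m}\Big)\Big\},\qquad G(\epsilon,m)=\min\Big\{n^2,\ \frac{n^3}{m}+\frac{K^2n^4}{m^2}\Big\}.$$

**Adaptive learning** The quadratic bound for SST leaves two questions. 1a) How many pairs must a subquadratic algorithm miss? 1b) What exactly does STI contribute?

For 1a), Theorems 3 and 5 show that $(\epsilon,m)$-learning SST takes $\tilde\Theta(F/\epsilon^2)$ comparisons. For 1b), STI changes the complexity by at most logarithmic factors once $m\ge n$.

**Non-adaptive learning** 2a) How much does adaptivity help? 2b) Does the optimal mean squared error require either adaptivity or exhaustive search?

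For 2a), Theorems 4 and 5 show that the non-adaptive complexity is $\tilde\Theta(G/\epsilon^2)$, which can be larger by a factor of nearly $n$. For 2b), it requires neither, provided the learner may choose the schedule (Corollary 7). Our schedule compares some pairs many times and others never. We do not settle the computational question for the round-robin schedule itself.

**Other losses** Theorem 6 gives an algorithm that knows only its budget and attains all feasible pairs $(\epsilon,m)$ at once, up to logarithms. Corollary 7 deduces the minimax rate in every symmetric norm.

| Model | $m\le K$ | $K\le m\le n$ | $n\le m\le Kn$ | $Kn\le m\le K^2n$ | $m\ge K^2n$ |
|---|---|---|---|---|---|
| SST+STI, adaptive | $Kn^{\,*}$ | $Kn^{\,*}$ | $Kn^{\,*}$ | $K^2n^2/m$ | $n$ |
| SST, adaptive | $n^2$ | $Kn^2/m$ | $Kn$ | $K^2n^2/m$ | $n$ |
| SST with or without STI, non-adaptive | $n^2$ | $n^2$ | $n^2$ | $K^2n^4/m^2$ | $n^3/m$ |
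| MST or WST, with or without STI | $n^2$ | $n^2$ | $n^2$ | $n^2$ | $n^2$ |

*Table 1.* The complexity of $(\epsilon,m)$-learning is $\tilde\Theta(\text{entry}/\epsilon^2)$ for $1/n\le\epsilon\le c$ and $m\le cn^2$, where $c$ is an absolute constant. For $\epsilon<1/n$ every entry is $n^2$. $*$: upper bound from Falahatgar et al. (2018).

**Interpretation** When no mistakes are allowed, STI separates the near-linear models in the table from the quadratic ones. When about one mistake per element is allowed, the boundary moves to between SST and MST. With $n/\epsilon^2$ mistakes, an entire SST matrix costs $\tilde{\mathcal O}(n/\epsilon^2)$ comparisons, the price of estimating one number per element.

Sections 3 and 4 give the algorithms, Section 5 the lower bounds, and Section 6 the results for general losses. Proofs are in the appendices.

## 3. Adaptive learning for SST

**Outline** We first replace comparisons by approximate access to entries. We then present PEEL-SORT, which learns a given list of columns with few mistakes. ADAPT-LEARN calls it once when $m$ is small and twice when $m$ is large.

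### 3.1. Reading an entry

To *read* $(x,y)$ at accuracy $\eta$, compare the pair $\lceil2\eta^{-2}\ln(2n)\rceil$ times. Let $r_{x,y}$ be the fraction won by $x$, minus $1/2$. We set $r_{y,x}=-r_{x,y}$ and $r_{x,x}=0$, and reuse stored readings.

For the analysis, all readings are drawn in advance, independently of the algorithm's own randomness. They are *accurate* if $|r_{x,y}-\tilde p_{x,y}|\le\eta$ for all $x,y$. Hoeffding's inequality and a union bound give the following.

**Lemma 1.** *The readings are accurate with probability at least $63/64$.*

### 3.2. PEEL-SORT

PEEL-SORT is a three-way quicksort of the rows. A recursive call receives a set $A$ of rows known to lie between two earlier pivots $a^-$ and $a^+$. By (1), a column on which these pivots nearly agree is already determined on $A$. The remaining columns are *active*. A column can be active in at most $1/\eta$ calls at any depth.

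Without STI, a row may tie with the new pivot and still differ from it elsewhere. PEEL-SORT therefore probes random active entries. When a probe disagrees with the pivot row, it reads that column and *peels* off all rows that the column shows to be above or below the pivot. The rows that survive are treated as copies of the pivot.

The key point is that the disagreements are nested. A probe that is too high removes its own row and every remaining row above it. On average, it therefore removes half of all remaining entries that are too high, across all columns.

The initial pivots are virtual rows $\bot$ and $\top$, whose entries and readings are all $-1/2$ and $1/2$ respectively. The list $Y$ may have repeats, and its entries are counted with multiplicity.

**Algorithm 1** PEEL-SORT

```
inputs: list Y of columns, integer s, accuracy η
call SPLIT([n], Y, ⊥, ⊤)
return estimates q, representatives rep, and the pivots in tree order

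SPLIT(A, B, a⁻, a⁺):
 1: if A is empty, return
 2: for each y in B with r(a⁺,y) − r(a⁻,y) ≤ 3η:
 3:     set q(x,y) = r(a⁻,y) for all x in A, and delete y from B
 4: draw a pivot a uniformly from A, and read (a,y) for all y in B
 5: C = A,  A⁺ = A⁻ = ∅
 6: if B is not empty, repeat s|A| times:
 7:     draw (x,y) uniformly from A × B and read it
 8:     if x is in C and |r(x,y) − r(a,y)| > 4η:              (peel)
 9:         for each x' in C, read (x',y) and
10:             move x' from C to A⁺ if r(x',y) − r(a,y) >  2η
11:             move x' from C to A⁻ if r(x',y) − r(a,y) < −2η
12: for each x in C: rep(x) = a, and q(x,y) = r(a,y) for all y in B
13: SPLIT(A⁻, B, a⁻, a);  SPLIT(A⁺, B, a, a⁺)
```

We write $\bar x$ for the representative of $x$. Lemma 2 bounds the mistakes and the cost. Its proof is in Appendix A.1.

**Lemma 2.** *Suppose SST holds, the readings are accurate, $|Y|=d$, and $1\le s\le n$. Then PEEL-SORT returns the pivots in their true order. Outside a set $\mathcal E\subseteq[n]\times Y$,*
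$$|q_{x,y}-\tilde p_{x,y}|\le5\eta\qquad\text{and}\qquad|\tilde p_{\bar x,y}-\tilde p_{x,y}|\le6\eta.$$
*Moreover, $\mathbb E|\mathcal E|=\mathcal O\big(\frac{d\log n}{s\eta}\big)$, and the expected number of reads is $\mathcal O\big((ns+n\log n+d/\eta)\log n\big)$.*

### 3.3. Full algorithm

Applying PEEL-SORT to all columns gives the first three regimes of Table 1. For the last two, we cannot afford $1/\eta$ reads per column. ADAPT-LEARN instead groups the rows using a random sample of columns, and chooses a leader for each group. It then learns the leaders' rows, which by skew-symmetry are also columns.

**Algorithm 2** ADAPT-LEARN

```
inputs: accuracy ε, tolerance m          (C₀ is a large absolute constant)
1: η = ε/12,  λ = C₀ K n log n / m
2: if K ≥ n or λ > n: read all pairs and return the readings
3: if λ ≥ 1: return the estimates of PEEL-SORT([n], ⌈λ⌉, η)
4: d = ⌈λn⌉;  Y = list of d independent uniform elements
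5: run PEEL-SORT(Y, 1, η), and sort [n] by representative
6: cut the sorted list into d consecutive groups of nearly equal size
7: lead(x) = representative of the first element in the group of x
8: q = estimates of PEEL-SORT(list of the d leaders, 1, η)
9: return −q(y, lead(x)) as the estimate for (x,y)
```

Theorem 3 is proved in Appendix A.2.

**Theorem 3.** *ADAPT-LEARN, stopped after $\mathcal O\big(F(\epsilon,m)\log^3n/\epsilon^2\big)$ comparisons, $(\epsilon,m)$-learns SST in polynomial time.*

## 4. Non-adaptive learning for SST

FIXED-LEARN reads every row on a common set of random anchor columns. Two rows that no anchor separates agree on almost all columns. Hence any order consistent with the anchors makes the matrix nearly monotone. Most blocks of a monotone matrix are nearly constant, so one reading per block suffices.

**Algorithm 3** FIXED-LEARN

```
inputs: accuracy ε, tolerance m
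1: η = ε/18,  ρ = m/(100n²),  d = ⌈4 ln(2n)/ρ⌉,  g = ⌈1/(ηρ)⌉
2: if d ≥ n or g ≥ n: read all pairs and return the readings
3: draw d independent uniform anchors; read (x,y) for all x and all anchors y
4: draw ⌈16 g² ln(2n)⌉ independent uniform ordered pairs and read them
5: find an order σ that puts x before x' whenever
       r(x,y) − r(x',y) > 2η for some anchor y    (any order if none exists)
6: cut σ into g consecutive groups of nearly equal size, giving g² blocks
7: estimate each block by the first reading from line 4 that lies in it
       (by 0 if there is none)
```

No choice of comparison depends on an outcome. Theorem 4 is proved in Appendix B.

**Theorem 4.** *FIXED-LEARN is non-adaptive, uses $\mathcal O\big(G(\epsilon,m)\log^2n/\epsilon^2\big)$ comparisons, and $(\epsilon,m)$-learns SST in polynomial time.*

## 5. Lower bounds

Three obstacles account for the terms of $F$.

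1. Each element has its own strength to be learned.
2. The matrix can have about $K$ level curves, each with an irregular boundary. This extends the construction of Falahatgar et al. (2018) from elements to tiers.
3. Each of about $K$ tiers can hide a small raised patch at an unknown location. Finding one patch barely helps with the others. This gains a factor $K$ over enlarging the single hidden pair of Falahatgar et al. (2017).

STI rules out only the third obstacle. The proof of Theorem 5 is in Appendix C.

**Theorem 5.** *There is $c>0$ such that for $\epsilon\le c$ and $1\le m\le cn^2$, $(\epsilon,m)$-learning requires*

1. *$\Omega(F(\epsilon,m)/\epsilon^2)$ comparisons under SST;*
2. *$\Omega(\min\{n^2,Kn,n+K^2n^2/m\}/\epsilon^2)$ comparisons under SST+STI;*
3. *$\Omega(G(\epsilon,m)/\epsilon^2)$ non-adaptive comparisons under SST+STI;*
4. *$\Omega(n^2/\epsilon^2)$ comparisons under MST+STI.*

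Reading all pairs matches part 4. Together with Theorems 3 and 4 and the SST+STI algorithm cited in Section 1.3, this establishes Table 1.

## 6. Learning at all accuracies

ALL-SCALES divides its budget among the accuracies $\epsilon_j=2^{-j}$. Coarse estimates are rarely wrong, so it allows each finer estimate to make only a small correction. Its base learner is ADAPT-LEARN or FIXED-LEARN, and we write $H=F$ or $H=G$ accordingly. In the second case ALL-SCALES is non-adaptive.

**Algorithm 4** ALL-SCALES

```
inputs: budget Q                          (C₁ is a large absolute constant)
1: if Q ≥ C₁ n⁴ log n: compare each pair ⌊Q/n²⌋ times and
       return the empirical estimates
2: J = ⌈log(6n)⌉,  R = an odd integer of order C₁ log n,  z₁ = 0
3: for j = 2,…,J:
4:     m_j = least integer in [1,n²] for which the comparison bound for
           R runs of the (ε_j, m_j)-learner is at most Q/J
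5:     q_j = entrywise median of these R runs   (0 if no such m_j exists)
6:     z_j = q_j clipped entrywise to [z_{j−1} − ε_{j−1}, z_{j−1} + ε_{j−1}]
7: return z_J
```

**Theorem 6.** *ALL-SCALES runs in polynomial time and uses at most $Q$ comparisons. There is an absolute constant $C$ such that under SST, with probability at least $1-1/n$, fewer than $m$ pairs are $\epsilon$-wrong, simultaneously for all $(\epsilon,m)$ satisfying*
$$Q\ge C\,H(\epsilon,m)\log^6n/\epsilon^2.$$

Solving $H/\epsilon^2\approx Q$ for $\epsilon$ gives the profiles
$$e_F(m)=\min\Big\{1,\ \frac n{\sqrt Q},\ \max\Big[\sqrt{\frac nQ},\ \Big(\frac{n^2}{mQ}\Big)^{1/3},\ \min\Big\{\Big(\frac nQ\Big)^{1/3},\Big(\frac{n^2}{mQ}\Big)^{1/4}\Big\}\Big]\Big\},$$
$$e_G(m)=\min\Big\{1,\ \frac n{\sqrt Q},\ \frac n{\sqrt m}\max\Big[\sqrt{\frac nQ},\ Q^{-1/4}\Big]\Big\}.$$
They describe the best achievable size of the $m$-th largest error.

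A norm on the vector of $\binom n2$ errors is *symmetric* if it is invariant under permutations and sign changes. Its *minimax error* is the infimum of the bounds on this norm that an algorithm with $Q$ comparisons can guarantee, with probability $3/4$, on every SST model. Let $\mathbf 1_m$ be a vector with $m$ ones and all other entries zero.

**Corollary 7.** *Let $n$ be sufficiently large. For any symmetric norm, put $\mathcal R_H=\max_me_H(m)\|\mathbf 1_m\|$. The minimax error is $\Omega(\mathcal R_F)$ for adaptive algorithms and $\Omega(\mathcal R_G)$ for non-adaptive ones. With probability at least $1-1/n$, ALL-SCALES has error $\mathcal O(\mathcal R_H\log^4n)$ in all symmetric norms at once.*

*In particular, for $n\le Q\le n^2$ and $1\le p\le\infty$, the minimax error in the $\ell_p$ norm averaged over pairs is*
$$\tilde\Theta\big(\sqrt{n/Q}+Q^{-1/p}\big)\ \text{ adaptively},\qquad\tilde\Theta\big((n/Q)^{\min(1/2,\,1/p)}\big)\ \text{ non-adaptively}.$$

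Both results are proved in Appendix D. Taking $p=2$ and $Q=\binom n2$ gives the efficient non-adaptive estimator with mean squared error $\tilde{\mathcal O}(1/n)$.

## 7. Conclusion

We determined the cost of preference learning with any given number of mistakes, up to logarithmic factors, under the standard transitivity assumptions. SST alone permits near-linear learning of all but linearly many pairs. Efficient algorithms attain the optimal rates, with or without adaptivity. We leave open the exact logarithmic factors, and whether the optimal mean squared error can be attained efficiently when each pair is compared only once.

## A. Adaptive learning for SST

### A.1. Proof of Lemma 2

Fix accurate readings. In each call, $B$ denotes the active columns, that is, those left after line 3.

**Order.** A row $x'$ moved to $A^+$ has $r_{x',y}-r_{a,y}>2\eta$ for some $y$. Hence $\tilde p_{x',y}>\tilde p_{a,y}$, and (1) gives $x'\succ a$. Likewise, rows moved to $A^-$ are below $a$. By induction, $a^+\succ x\succ a^-$ for every $x\in A$, and the tree order of the pivots is correct. The pivot stays in $C$, so the recursion terminates. The readings used in line 2 were taken in ancestor calls or belong to virtual rows.

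**Accuracy.** Let $\mathcal E$ consist of the entries assigned in line 12 for which $|r_{x,y}-r_{a,y}|>4\eta$. Every other entry assigned there satisfies both claimed inequalities, by accuracy of the readings.

If $(x,y)$ is assigned in line 3, then $x$ and $\bar x$ both belong to the current $A$. Both $\tilde p_{x,y}$ and $\tilde p_{\bar x,y}$ then lie in $[r_{a^-,y}-\eta,\ r_{a^-,y}+4\eta]$, which again gives both inequalities.

**One call.** Condition on the input and pivot of a call with $B\ne\emptyset$, and put $N=|A||B|$. Call an entry *high* if $r_{x,y}-r_{a,y}>4\eta$. Let $h_t$ be the number of high entries in $C\times B$ after $t$ probes. This number never increases.

The next probe hits one of these entries with probability $h_t/N$, and is then uniform among them. If it hits $(x,y)$, every $x'\in C$ with $x'\succeq x$ satisfies
$$r_{x',y}\ge r_{x,y}-2\eta>r_{a,y}+2\eta,$$
and is peeled. List the $h_t$ entries from the highest row to the lowest. The probe removes the entry it hits and all earlier ones, which is at least $h_t/2$ entries on average.

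With $u_t=\mathbb Eh_t$, Jensen's inequality gives
$$u_{t+1}\le u_t-\frac{\mathbb Eh_t^2}{2N}\le u_t-\frac{u_t^2}{2N}.$$
As long as $u_{t+1}>0$, this implies $1/u_{t+1}\ge1/u_t+1/(2N)$. Hence $u_t\le2N/t$ for $t\ge1$. The same bound holds for entries that are too low.

After $s|A|$ probes, the call therefore contributes at most $4N/(s|A|)=4|B|/s$ entries to $\mathcal E$ in expectation. For $t\ge1$, probe $t+1$ causes a peel with probability at most $4/t$. Since $s|A|\le n^2$, the expected number of peels is $\mathcal O(\log n)$. The call thus makes at most $|B|+s|A|+\mathcal O(|A|\log n)$ reads in expectation.

**All calls.** Let $D$ be the depth of the recursion. With probability at least $1/2$, a pivot has at most $3|A|/4$ rows of $A$ on each side. A row can pass through only $\mathcal O(\log n)$ such calls. A Chernoff bound and a union bound over rows give $\mathbb ED=\mathcal O(\log n)$.

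At a fixed depth, the sets $A$ are disjoint, and the order intervals $[a^-,a^+]$ share at most endpoints. For a fixed column $y$, the differences $\tilde p_{a^+,y}-\tilde p_{a^-,y}$ at that depth are therefore nonnegative and sum to at most 1. The difference exceeds $\eta$ whenever $y$ is active. Summing over all calls,
$$\sum|A|\le nD,\qquad\sum|B|\le dD/\eta.$$
Adding the conditional expectations for the individual calls proves the lemma. $\square$

### A.2. Proof of Theorem 3

Condition on accurate readings. We bound the expected numbers of reads and mistakes. The constants hidden in the mistake bounds do not depend on $C_0$.

**Line 2.** If $K\ge n$, then $F=n^2$. If $\lambda>n$, then $Kn^2/m>n^2/(C_0\log n)$. In both cases reading all pairs takes $\mathcal O(F\log n)$ reads and makes no mistake. From now on, $K<n$ and $\lambda\le n$.

**Line 3.** By Lemma 2, the expected number of $\epsilon$-wrong pairs is $\mathcal O(Kn\log n/\lambda)=\mathcal O(m/C_0)$. The expected number of reads is
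$$\mathcal O\big((Kn^2/m+n)\log^2n+Kn\log n\big).$$
Here $\lambda\le n$ gives $Kn^2/m\le n^2$, and $\lambda\ge1$ gives $K^2n^2/m\ge Kn/(C_0\log n)$. The bound is therefore $\mathcal O(F\log^2n)$.

**Lines 4–9.** Now $\lambda<1$, so $m>Kn$ and $1\le\lambda n\le d\le n$. By Lemma 2, the expected number of reads in the two runs is
$$\mathcal O(n\log^2n+Kd\log n)=\mathcal O\big((n+K^2n^2/m)\log^2n\big)=\mathcal O(F\log^2n).$$
Let $\mathcal E_1$ and $\mathcal E_2$ be their exceptional sets. Write $\bar x$ for the representative from the first run and $x^*$ for the leader of $x$. Each group has at most $2n/d$ elements. The estimate for $(x,y)$ is within $6\eta+\eta+5\eta=\epsilon$ unless one of the following occurs.

*(a) $|\tilde p_{x,y}-\tilde p_{\bar x,y}|>6\eta$.* Let $\delta(x,x')$ be the fraction of all columns on which rows $x$ and $x'$ differ by more than $6\eta$. Let $\hat\delta(x,x')$ be that fraction within $Y$. A Chernoff bound gives $\Pr(\hat\delta<\delta/2)\le e^{-d\delta/8}$. So with probability at least $63/64$,
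$$\delta(x,x')\le2\hat\delta(x,x')+\frac{32\ln(2n)}d\quad\text{for all }x,x'.\tag{2}$$
By Lemma 2, $\sum_x\hat\delta(x,\bar x)\le|\mathcal E_1|/d$. Under (2), at most $2n|\mathcal E_1|/d+32n^2\ln(2n)/d$ entries are of this kind.

*(b) $|\tilde p_{\bar x,y}-\tilde p_{x^*,y}|>\eta$.* For a fixed $y$, the value $\tilde p_{\bar x,y}$ is monotone along the sorted list. It varies by more than $\eta$ within at most $1/\eta$ groups. At most $2n^2/(d\eta)$ entries are of this kind.

*(c) The second run estimates $\tilde p_{y,x^*}$ with error above $5\eta$.* At most $2n|\mathcal E_2|/d$ entries are of this kind.

The sum of these three bounds has expectation
$$\mathcal O\big(Kn\log n+Kn^2\log n/d\big)=\mathcal O(m/C_0),$$
because $Kn\log n=\lambda m/C_0$ and $d\ge\lambda n$.

**Success probability.** Choose $C_0$ so that the expected mistake bound is at most $m/16$ in each case. Stop the algorithm at 16 times the bound on its expected number of reads. By Markov's inequality, Lemma 1 and (2), the failure probability is at most $2/16+2/64<1/4$. Each read costs $\mathcal O(\log n/\epsilon^2)$ comparisons, and all steps take polynomial time. $\square$

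## B. Proof of Theorem 4

**Cost.** If $d\ge n$ or $g\ge n$, then $n^2=\mathcal O(G\log n)$, and Lemma 1 gives correctness. Otherwise, both $n^3/m$ and $K^2n^4/m^2$ are $\mathcal O(n^2)$. The number of reads is then $nd+\mathcal O(g^2\log n)=\mathcal O(G\log n)$. Line 5 is a topological sort.

**The order.** Condition on accurate readings. For the analysis, name the elements so that $1\succ2\succ\dots\succ n$. Every constraint in line 5 agrees with this order, so $\sigma$ exists.

Let $\delta(x,x')$ now be the fraction of columns on which rows $x$ and $x'$ differ by more than $4\eta$. If $\delta(x,x')>\rho$, the anchors miss all such columns with probability at most $(2n)^{-4}$. So with probability at least $63/64$, every pair that $\sigma$ puts in the wrong order has $\delta\le\rho$. Condition on such anchors.

We claim that $\delta(\sigma_i,i)\le\rho$ for every position $i$. Suppose $\sigma_i<i$. Only $i-2$ other elements are smaller than $i$, so some $x'\ge i$ occupies one of the first $i-1$ positions. The pair $(\sigma_i,x')$ is in the wrong order, so $\delta(\sigma_i,x')\le\rho$. By (1), row $i$ lies entrywise between these two rows, which proves the claim. The case $\sigma_i>i$ is symmetric.

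Call a position $(i,j)$ *distorted* if $|\tilde p_{\sigma_i,\sigma_j}-\tilde p_{i,j}|>8\eta$. Pass through $\tilde p_{i,\sigma_j}$, applying the claim once to rows and once, by skew-symmetry, to columns. This shows that at most $2\rho n^2$ positions are distorted.

**The blocks.** Each group has between $n/(2g)$ and $2n/g$ elements. Call a block *rough* if the sorted matrix $(\tilde p_{i,j})$ varies on it by more than $\eta$.

In the sorted matrix, every entry of block $(I-1,J+1)$ is at least every entry of block $(I,J)$. Each of the $2g-1$ antidiagonals therefore contains at most $1/\eta$ rough blocks. Together, the rough blocks cover at most $(2g/\eta)(2n/g)^2\le8\rho n^2$ positions.

A random pair lands in a given block with probability at least $1/(4g^2)$. So with probability at least $63/64$, line 4 hits every block. Given that a block is hit, its first hit is uniform in it. Hence the blocks whose first hit is distorted cover at most $2\rho n^2$ positions in expectation.

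Consider an undistorted position in a block that is not rough and whose first hit is undistorted. Its error is at most $8\eta+\eta+8\eta+\eta=\epsilon$. The expected number of $\epsilon$-wrong positions in blocks that are hit is thus at most $12\rho n^2=0.12m$. The total failure probability is at most $0.12+3/64<1/4$. $\square$

## C. Proof of Theorem 5

### C.1. Reduction to testing bits

We use random models with all entries in $[-1/4,1/4]$. Each is determined by independent fair bits $b_1,\dots,b_M$ and by auxiliary randomness independent of the bits. Each has the following two properties.

- There are fixed disjoint sets of pairs $D_1,\dots,D_M$. If $b_i=0$, the entries on $D_i$ have fixed base values. If $b_i=1$, exactly $t$ of them are raised by $3\epsilon$.
- Flipping $b_i$ changes the entries on a set of pairs $P_i$ by $\pm3\epsilon$, and changes nothing else.

Let $N_i$ be the number of comparisons the algorithm makes on $P_i$.

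**Lemma 8.** *If $\nu:=\frac1M\sum_i\mathbb E[N_i\mid b_i=0]\le1/(2400\epsilon^2)$, then with probability greater than $1/4$, at least $Mt/8$ pairs are $\epsilon$-wrong.*

*Proof.* Set $\hat b_i=1$ if at least $t/2$ estimates on $D_i$ exceed their base values by more than $3\epsilon/2$, and $\hat b_i=0$ otherwise. If $\hat b_i\ne b_i$, at least $t/2$ pairs in $D_i$ are $\epsilon$-wrong.

Condition on the auxiliary randomness and the other bits. For a comparison on $P_i$, the KL divergence between the two values of $b_i$ is at most $(3\epsilon)^2/(3/16)=48\epsilon^2$. For other comparisons it is zero. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1M\sum_i\Pr(\hat b_i\ne b_i)\ge\frac{1-\sqrt{24\epsilon^2\nu}}2\ge0.45.$$
So at least a quarter of the bits are wrong with probability at least $(0.45-0.25)/0.75>1/4$. $\square$

Suppose that $Mt/8\ge m$ and that an algorithm $(\epsilon,m)$-learns the family with $Q$ comparisons. When the sets $P_i$ are fixed, Lemma 8 has two consequences.

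**(A)** If each pair lies in at most two sets $P_i$, then $\mathbb E[N_i\mid b_i=0]\le2\mathbb EN_i$ gives $\nu\le4Q/M$. Hence $Q=\Omega(M/\epsilon^2)$.

**(N)** Suppose the algorithm is non-adaptive and $|P_i|\le t'$ for all $i$. Relabel the elements uniformly at random. The proof of Lemma 8 still applies if we also condition on the relabeling and let $\hat b_i$ use it. Now $\nu\le Qt'/\binom n2$, so $Q=\Omega(n^2/(t'\epsilon^2))$.

### C.2. The hard models

If a construction uses fewer than $n$ elements, we append the rest at the bottom of the order. Each appended element $z$ has $\tilde p_{x,z}=1/4$ for all $x\succ z$. This preserves MST, SST and STI.

Put $k=\min(n,K)$ and $\ell=4\lfloor k/400\rfloor$. For small $c$, the hypotheses imply $k\ge400$, so $k/200\le\ell\le k/100$.

**Scores.** Let $w=\lceil32m/n\rceil\le n/2$. Form $\lfloor n/(2w)\rfloor$ ordered groups of size $2w$, with $\tilde p=1/4$ from a higher group to a lower one. In each group, $w$ reference elements have score 0, and each other element $i$ has score $3\epsilon b_i$. Within a group, $\tilde p$ is the difference of scores. These models satisfy SST and STI.

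Let $D_i$ consist of the pairs between $i$ and the reference elements of its group. Then $M\ge n/4$, $t=w$, and $Mt/8\ge m$. The set $P_i$ consists of the fewer than $2w$ pairs within the group that contain $i$. By (A) and (N),
$$\epsilon^2Q=\Omega(n)\ \text{ adaptively},\qquad\epsilon^2Q=\Omega\big(\min(n^2,n^3/m)\big)\ \text{ non-adaptively}.\tag{3}$$

**A grid of tiers.** The next two families share a base model. For $T\ge\ell$, take tiers of size $w$ in the order
$$U_T\succ\dots\succ U_1\succ V_1\succ\dots\succ V_T.$$
Within a tier, set $\tilde p=0$. Between two $U$-tiers or two $V$-tiers, set $\tilde p=1/8$ in favor of the higher one. For $x\in U_i$ and $y\in V_j$, set
$$\tilde p_{x,y}=\tfrac18+3\epsilon\min\{\max(i+j-T-1,\,0),\ \ell\}\le\tfrac14.$$

Call the block $U_i\times V_j$ *free* if $0\le i+j-T-1<\ell$. There are at least $\ell T/2$ free blocks. An entry of a free block, raised by $3\epsilon$, is still at most $1/4$ and at most every entry of the blocks $(i+1,j)$ and $(i,j+1)$. Raising such entries therefore preserves SST, provided the tiers can be ordered internally so that the raised entries of each block are closed under strengthening $x$ and weakening $y$.

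**Level curves.** Take $w=\lceil64m/(\ell n)\rceil$ and $T=\lfloor n/(2w)\rfloor$. Since $2w\ell\le128m/n+2\ell\le n$, we have $T\ge\ell$ and $T\ge n/(4w)$.

Assign a bit to each free block, and raise the whole block when its bit is 1. SST holds. To check STI, take $x\succ y\succ z$. If they lie in three different tiers, then $\tilde p_{x,z}\le1/4\le\tilde p_{x,y}+\tilde p_{y,z}$. Otherwise two consecutive ones have identical rows, and equality holds.

Here $D_i=P_i$ is the block, $t=w^2$, and $M\ge\ell n/(8w)$. Thus $Mt/8\ge m$. By (A) and (N),
$$\epsilon^2Q=\Omega\big(\min(kn,k^2n^2/m)\big)\ \text{ adaptively},\qquad\epsilon^2Q=\Omega\big(\min(n^2,k^2n^4/m^2)\big)\ \text{ non-adaptively}.\tag{4}$$

**Hidden patches.** Suppose $m\le n/128$. Take $T=\ell$, $w=\lfloor n/(2\ell)\rfloor$, and $t=\lceil32m/\ell\rceil$. Then $w\ge n/(4\ell)$ and $t\le w$. In each $V_j$, fix $\lfloor w/t\rfloor$ disjoint sets of $t$ elements.

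Assign a bit to each of the $M=\ell/4$ tiers $U_i$ with $i>3\ell/4$. Choose a uniformly random injection $i\mapsto j(i)$ into the indices above $\ell/2$. For each $i$, independently choose a uniform row of $U_i$ and a uniform one of the fixed sets in $V_{j(i)}$. Their product is $P_i$, which we raise when $b_i=1$.

Each patch lies in a free block, and no two patches share a tier. Placing the chosen row first in its tier and the chosen columns last in theirs shows that SST holds. Let $D_i$ be all pairs between $U_i$ and the $V$-tiers. Again $Mt/8\ge m$.

Given the other patches, $P_i$ is uniform over at least
$$\Lambda=w\cdot\frac\ell4\cdot\Big\lfloor\frac wt\Big\rfloor$$
disjoint subsets of $D_i$. Given also the other bits and $b_i=0$, the transcript is independent of $P_i$. If $Q_i$ counts the comparisons on $D_i$, it follows that
$$\mathbb E[N_i\mid b_i=0]\le\frac{\mathbb E[Q_i\mid b_i=0]}\Lambda\le\frac{2\,\mathbb EQ_i}\Lambda.$$
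Hence $\nu\le2Q/(M\Lambda)$. Since $M\Lambda=\Omega(n^2/t)$, Lemma 8 gives
$$\epsilon^2Q=\Omega(n^2/t)=\Omega\big(\min(n^2,kn^2/m)\big).\tag{5}$$
For $m>n/128$, (5) already follows from (4).

The adaptive bounds in (3), (4) and (5) prove part 1. Those in (3) and (4) prove part 2, and their non-adaptive versions prove part 3. When $K>n$, (4) alone gives $\Omega(n^2)$ in all three parts.

**Medium transitivity.** Take two linearly ordered sets $U\succ V$, each of size $\lfloor n/2\rfloor$, with $\tilde p=1/8$ in favor of the higher element inside each set. Give each pair in $U\times V$ its own bit $b$ and the value $1/8+3\epsilon b$.

Every positive entry lies in $[1/8,1/4]$, so STI holds. Every ordered triple has two consecutive elements in the same set, so MST holds. Now $M=\lfloor n/2\rfloor^2$ and $t=1$, and (A) proves part 4. $\square$

## D. Learning at all accuracies

### D.1. Proof of Theorem 6

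The bounds on comparisons and time hold by construction. Recall that $H(\epsilon,m)=n^2$ when $\epsilon\le1/n$.

If line 1 applies, Hoeffding's inequality bounds all errors by $\mathcal O(n\sqrt{\log n/Q})$ with probability at least $1-1/n$. This is at most $1/n$ for large $C_1$. For large $C$, it is also at most every $\epsilon<1/n$ that satisfies the theorem's condition. If line 1 does not apply, the condition forces $\epsilon>1/n$. We now treat that case.

With probability at least $1-1/n$, at least $2R/3$ runs succeed at every scale for which $m_j$ exists. Assume this event. A pair whose median is $\epsilon_j$-wrong is wrong in at least $R/6$ successful runs. Each successful run has at most $m_j-1$ wrong pairs. So $q_j$ has at most $6(m_j-1)$ pairs that are $\epsilon_j$-wrong.

Fix a pair for which $q_i$ is within $\epsilon_i$ of the truth for all $2\le i\le j$. The initial value $z_1$ is within $\epsilon_1=1/2$. Clipping to an interval that contains the truth cannot increase the error, so by induction $z_j$ is within $\epsilon_j$. Later steps move the estimate by at most $\epsilon_j+\epsilon_{j+1}+\dots\le2\epsilon_j$. The final error is at most $3\epsilon_j$.

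Now let $(\epsilon,m)$ satisfy the condition. Choose $j\le J$ with $3\epsilon_j\le\epsilon<6\epsilon_j$, and put $m'=\lceil m/(6J)\rceil$. From the definitions,
$$F(\epsilon_j,m')=\mathcal O\big(J\,F(\epsilon,m)\big),\qquad G(\epsilon_j,m')=\mathcal O\big(J^2G(\epsilon,m)\big).$$
By Theorem 3 or 4, $R$ runs at $(\epsilon_i,m')$ cost $\mathcal O(H(\epsilon,m)\log^5n/\epsilon^2)$ comparisons for every $i\le j$. This is at most $Q/J$ when $C$ is large. Hence $m_i\le m'$ for all these $i$, and at most $6J(m'-1)<m$ pairs are $\epsilon$-wrong. $\square$

### D.2. Proof of Corollary 7

Write $e=e_H$ and $\Psi(\epsilon,m)=H(\epsilon,m)/\epsilon^2$. The definitions give $\Psi(e(m),m)\ge Q$, and $\Psi(e(m),m)\le3Q$ whenever $e(m)<1$. Also, $\Psi(\alpha\epsilon,m)\le\Psi(\epsilon,m)/\alpha^2$ for $\alpha\ge1$.

**Upper bound.** Apply Theorem 6 with $\epsilon$ a large constant times $e(m)\log^3n$. It shows that, simultaneously for all $m$, the $m$-th largest error is $\mathcal O(e(m)\log^3n)$. If this $\epsilon$ is at least $1/2$, the same bound holds because all errors are at most $3/2$.

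Symmetric norms are monotone in the absolute values of the coordinates. Split the sorted errors into the ranges $[m,2m)$ for $m=1,2,4,\dots$. The triangle inequality bounds their norm by $\mathcal O(\mathcal R_H\log^4n)$.

**Lower bound.** For $m\le cn^2$, apply Theorem 5 with $\epsilon$ a small constant times $e(m)$. On some model, with probability greater than $1/4$, at least $m$ errors exceed $\epsilon$. The minimax error is therefore $\Omega(e(m)\|\mathbf 1_m\|)$.

For larger $m$, put $m_0=\lfloor cn^2\rfloor$. Then $e(m)\le e(m_0)$ and $\|\mathbf 1_m\|=\mathcal O(\|\mathbf 1_{m_0}\|)$, so the same bound holds.

**The $\ell_p$ norms.** Let $n\le Q\le n^2$ and $\rho=m/n^2$, so that $\|\mathbf 1_m\|=\Theta(\rho^{1/p})$. We have
$$e_F(m)\le\sqrt{n/Q}+\min\{1,(\rho Q)^{-1/4}\}.$$
Multiplied by $\rho^{1/p}$, the last term is at most $\max(Q^{-1/p},Q^{-1/4})$. Since $Q^{-1/4}\le\sqrt{n/Q}$, this gives $\mathcal R_F=\mathcal O(\sqrt{n/Q}+Q^{-1/p})$. The choices $m=\binom n2$ and $m=\lceil n^2/Q\rceil$ give the matching lower bound.

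In the same range, $e_G(m)=\min\{1,\sqrt{n/(\rho Q)}\}$. Up to constants, its product with $\rho^{1/p}$ is largest at $\rho=\Theta(1)$ when $p\le2$, and at $\rho=\Theta(n/Q)$ when $p\ge2$. Hence $\mathcal R_G=\Theta\big((n/Q)^{\min(1/2,1/p)}\big)$. $\square$
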